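# A Short Convergence Proof for a Compressed Primal-Dual Algorithm in Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen et al. (2021) showed that a decentralized primal-dual method with contractive compression and small constant step sizes finds an $\epsilon$-solution in $O(1/\epsilon^2)$ iterations. The local losses are smooth and possibly nonconvex, one node holds a convex nonsmooth term, and the objective is bounded below. We prove this from four short lemmas, using a different potential function. The proof needs no dual function, no derivative of a value function, and no Lipschitz estimate for a solution map. The constant is explicit. The step-size range contains that of the original proof, once a missing square in one of its conditions is restored.

## 1 INTRODUCTION

The proof of Theorem 1 in Chen et al. (2021) takes twelve lemmas. It follows Zhang and Luo (2020, 2022) in using the potential
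$$\Phi=(K+h)-2d+2M.$$
Here $K+h$ is a proximal Lagrangian, the dual function $d$ is its minimum over $x$, and $M$ is a Moreau envelope. To control $\Phi$, they show that the minimizers defining $d$ and $M$ are Lipschitz in their parameters and that $d$ and $M$ are smooth. They then prove a primal and a dual error bound. The same scheme underlies Zhang et al. (2020), Yang et al. (2022) and Huang et al. (2025). We know of no earlier proof of the theorem that avoids it.

We use instead
$$\Psi=2M-(K+h)+\text{const}\cdot\|x^{t+1}-x^t\|^2 .$$
The Lagrangian now has a minus sign, so dual ascent lowers the potential directly. The primal step raises $-(K+h)$, but it also contracts the step length, and the last term pays for the increase. The function $d$ is therefore unnecessary, and the two error bounds give way to one direct estimate at the iterate.

Several ingredients are borrowed.

- The term $2M$ comes from Zhang and Luo (2020).
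- Bounding the next envelope value at the current minimizer is a device of Davis and Drusvyatskiy (2019).
- The consensus point in Lemma 3 and the statement of Lemma 1 are from Chen et al. (2021). We prove Lemma 1 by the usual error-feedback recursion, as in Richtárik et al. (2021).
- Potentials with a primal tracking term are familiar. Li et al. (2026) use one for a different algorithm.

## 2 ALGORITHM AND MAIN RESULT

We take the setting from the supplement of Chen et al. (2021). Their lemma and equation numbers also refer to that supplement.

Let $W$ be the edge-node incidence matrix of a connected graph with $N\ge2$ nodes, and let $A=W\otimes I_n$. For $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$, the problem is
$$\min_{Ax=0}\ f(x)+h(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x_i).$$

**Assumption 1.**

1. Each $f_i$ has an $L$-Lipschitz gradient, with $L>0$.
2. The function $h$ is proper, closed and convex, and depends only on $x_1$.
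3. $f+h\ge\underline f>-\infty$ on $\{x:Ax=0\}$.
4. For some $\delta\in(0,1]$, the compressor satisfies $\|\mathcal C(u)-u\|\le(1-\delta)\|u\|$ for all $u$.

The restriction of $h$ to one node is also used in their Lemma 9.

Let $\lambda_1$ and $\lambda_2$ be the largest and the smallest nonzero eigenvalues of $W^TW$. Let $\lambda_3$ be the smallest eigenvalue of $W^TW$ with its first row and column deleted. Put $\lambda=\lambda_2$ if $h=0$, and $\lambda=\lambda_3$ otherwise. Connectivity and eigenvalue interlacing give $0<\lambda\le\lambda_2\le\lambda_1$.

For $p>L/N$, set $\mu=p-L/N$, $L_K=p+L/N$, and
$$K(x,y,z)=f(x)+y^TAx+\frac p2\|x-z\|^2,\qquad M(z)=\min_{Ax=0}\Big\{f(x)+h(x)+\frac p2\|x-z\|^2\Big\}.$$
Starting from any $x^0,y^0,z^0$, with $\hat x^0=x^0$, the algorithm is
$$
\begin{aligned}
x^{t+1}&=\operatorname{prox}_{ch}\big(x^t-c\nabla_xK(x^t,y^t,z^t)\big),&
\hat x^{t+1}&=\hat x^t+\mathcal C(x^{t+1}-\hat x^t),\\
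y^{t+1}&=y^t+\alpha A\hat x^{t+1},&
z^{t+1}&=z^t+\beta(x^{t+1}-z^t).
\end{aligned}
$$
(The proof of their Lemma 2 quotes the last two updates with $x$ and $\hat x$ interchanged, but computes with the updates above.)

**Definition 1.** A pair $(x,y)$ is an *$\epsilon$-solution* if $\frac{L^2}{N\lambda_2}\|Ax\|^2\le\epsilon^2$ and some $\nu\in\nabla f(x)+A^Ty+\partial h(x)$ satisfies $N\|\nu\|^2\le\epsilon^2$.

**Theorem 1.** *Suppose that Assumption 1 holds, $p>L/N$, $0<c\le1/L_K$, and $\alpha,\beta>0$ satisfy*
$$\alpha\lambda_1\le\frac{c\mu^2}{9},\qquad 4c\alpha\lambda_1(1-\delta)^2\le\delta^2,\qquad p\beta\le\frac{\alpha\lambda\mu}{16L_K}.\tag{1}$$
*Then for every $T\ge1$ there is an $s\in\{0,\dots,T-1\}$ for which $(x^{s+1},y^s)$ is a $B/\sqrt T$-solution. Here $B=2\sqrt{NpC/\beta}$ and*
$$C=2M(z^0)-K(x^1,y^0,z^0)-h(x^1)+\Big(\frac2\mu-c\Big)\frac{\|x^1-x^0\|^2}{c^2}-\underline f .$$

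The constant $C$ does not depend on $\alpha$, $\beta$ or $\delta$. If $y^0=0$, it does not depend on the edges of the graph either.

**Corollary 1.** *Under Assumption 1, let $\gamma=\lambda_1/\lambda$ and take*
$$p=\frac{2L}N,\qquad c=\frac N{3L},\qquad \alpha=\frac{\delta^2L}{27N\lambda_1},\qquad\beta=\frac{\delta^2}{2592\gamma}.$$
*Then $B=144\sqrt{\gamma LC}/\delta$, so an $\epsilon$-solution appears within $O\big(1+\gamma LC/(\delta^2\epsilon^2)\big)$ iterations.*

**Remark 1.** Theorem 1 compares with the conditions (24) and the constant (25) of Chen et al. as follows.

1. Their (22) applies their Lemma 12 to a squared norm, so the constant $\sigma_3$ in their (24) should be $\sigma_3^2$. With this correction, their (24) implies (1).
2. Theorem 1 also holds with their initial gap $\Phi(x^0,y^0,z^0)-\underline f$ in place of $C$. Our $B$ is then one of the summands of their (25).
3. A correction is necessary: under their (24) as printed, the iterates can diverge exponentially.

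## 3 PROOF OF THEOREM 1

**Notation 1.** *Write*
$$
\begin{aligned}
&K_t=K(\cdot,y^t,z^t),&&G_t=K_t+h,&&D_t=K_{t+1}-K_t,\\
&R_t=\|x^{t+1}-x^t\|/c,&&e^t=x^t-\hat x^t,&&v^t=\arg\min_{Ax=0}G_t(x),
\end{aligned}
$$
*and define the potential*
$$\Psi_t=2M(z^t)-G_t(x^{t+1})+\Big(\frac2\mu-c\Big)R_t^2 .$$

Thus $M(z^t)=G_t(v^t)$ and $C=\Psi_0-\underline f$. Since $\nabla f$ is $(L/N)$-Lipschitz, $K_t$ is $\mu$-strongly convex and has an $L_K$-Lipschitz gradient. Also $0<c\mu<1$. The function $D_t$ is affine, with gradient
$$g^t=\alpha A^TA\hat x^{t+1}-p\beta(x^{t+1}-z^t).$$
We twice use the following consequence of the convexity of the square:
$$((1-\theta)a+b)^2\le(1-\theta)a^2+b^2/\theta\qquad(0<\theta\le1).\tag{2}$$

We begin with the error caused by compression.

**Lemma 1.** *For every $T\ge1$,*
$$\sum_{t=0}^{T-1}\|e^{t+1}\|^2\le\frac{(1-\delta)^2c^2}{\delta^2}\sum_{t=0}^{T-1}R_t^2 .$$

*Proof.* We have $\|e^{t+1}\|\le(1-\delta)\|x^{t+1}-\hat x^t\|\le(1-\delta)(\|e^t\|+cR_t)$. By (2),
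$$\|e^{t+1}\|^2\le(1-\delta)\|e^t\|^2+(1-\delta)^2c^2R_t^2/\delta .$$
Sum over $t$ and use $e^0=0$. □

Next we show that the step length contracts, up to the perturbation $g^t$.

**Lemma 2.** *There is an $r^t\in\partial G_t(x^{t+1})$ with $\|r^t\|\le(1-c\mu)R_t$. Moreover, $q^t=r^t+g^t$ lies in $\partial G_{t+1}(x^{t+1})$, and $R_{t+1}\le\|q^t\|$.*

*Proof.* Let $S_t(u)=u-c\nabla K_t(u)$. Up to an additive constant, this map is $(1-cp)u-c\nabla f(u)$. Since $cp\le1$, it is Lipschitz with constant $1-cp+cL/N=1-c\mu$.

The $x$-update says that $(S_t(x^t)-x^{t+1})/c\in\partial h(x^{t+1})$. Adding $\nabla K_t(x^{t+1})$ gives
$$r^t:=\big(S_t(x^t)-S_t(x^{t+1})\big)/c\ \in\ \partial G_t(x^{t+1}),$$
and the bound on $\|r^t\|$ follows.

Since $G_{t+1}=G_t+D_t$, we have $q^t\in\partial G_{t+1}(x^{t+1})$. Equivalently, $x^{t+1}=\operatorname{prox}_{ch}(S_{t+1}(x^{t+1})+cq^t)$. On the other hand, $x^{t+2}=\operatorname{prox}_{ch}(S_{t+1}(x^{t+1}))$. The proximal map is nonexpansive, so $R_{t+1}\le\|q^t\|$. □

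The following estimate is where we use the fact that $h$ is held by a single node.

**Lemma 3.** *For every $t\ge0$,*
$$\|x^{t+1}-v^t\|^2\le\frac{R_t^2}{\mu^2}+\frac{L_K}{\mu\lambda}\|Ax^{t+1}\|^2 .$$

*Proof.* Write $x=x^{t+1}$, $v=v^t$ and $r=r^t$. Let $\bar x$ consist of $N$ copies of the average of the $x_i$ if $h=0$, and of $N$ copies of $x_1$ otherwise. Then $A\bar x=0$. The vector $x-\bar x$ is orthogonal to $\ker A$ in the first case and has zero first block in the second. Hence $\lambda\|x-\bar x\|^2\le\|Ax\|^2$.

In both cases $h(\bar x)=h(x)$, and every subgradient of $h$ is orthogonal to $\bar x-x$. Smoothness of $K_t$ therefore gives the first inequality below. The other two follow from strong convexity of $G_t$, the last because $v$ minimizes $G_t$ on $\ker A$:
$$
\begin{aligned}
G_t(\bar x)&\le G_t(x)+\langle r,\bar x-x\rangle+\tfrac{L_K}2\|\bar x-x\|^2,\\
G_t(v)&\ge G_t(x)+\langle r,v-x\rangle+\tfrac\mu2\|v-x\|^2,\\
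G_t(\bar x)&\ge G_t(v)+\tfrac\mu2\|\bar x-v\|^2 .
\end{aligned}
$$
Eliminating the function values yields
$$\frac\mu2\|v-x\|^2\le\langle r,\bar x-v\rangle-\frac\mu2\|\bar x-v\|^2+\frac{L_K}2\|\bar x-x\|^2\le\frac{\|r\|^2}{2\mu}+\frac{L_K}{2\lambda}\|Ax\|^2 .$$
Finally, $\|r\|\le R_t$. □

We can now bound the potential and its change in one iteration.

**Lemma 4.** *For every $t\ge0$, we have $\Psi_t\ge\underline f$ and*
$$\Psi_{t+1}-\Psi_t\le2D_t(v^t)-D_t(x^{t+1})-\frac c4R_t^2+\frac{4\|g^t\|^2}{c\mu^2}.\tag{3}$$

*Proof.* Strong convexity gives $M(z^t)=G_t(v^t)\ge G_t(x^{t+1})-R_t^2/(2\mu)$. Since $c<1/\mu$, it follows that $\Psi_t\ge M(z^t)\ge\underline f$.

Feasibility of $v^t$ gives the first inequality below. Convexity of $G_{t+1}$ and Lemma 2 give the second:
$$
\begin{aligned}
M(z^{t+1})&\le G_{t+1}(v^t)=M(z^t)+D_t(v^t),\\
G_{t+1}(x^{t+2})&\ge G_{t+1}(x^{t+1})-c\|q^t\|^2=G_t(x^{t+1})+D_t(x^{t+1})-c\|q^t\|^2 .
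\end{aligned}
$$
Together with $R_{t+1}\le\|q^t\|$, these show that
$$\Psi_{t+1}-\Psi_t\le2D_t(v^t)-D_t(x^{t+1})+\frac2\mu\|q^t\|^2-\Big(\frac2\mu-c\Big)R_t^2 .$$
By Lemma 2 and (2), $\|q^t\|^2\le(1-c\mu)R_t^2+\|g^t\|^2/(c\mu)$. The last two terms above are therefore at most $-cR_t^2+2\|g^t\|^2/(c\mu^2)$, which is stronger than (3). □

*Proof of Theorem 1.* Because $\lambda\le\lambda_1$ and $\mu\le L_K$, condition (1) implies
$$p\beta\le\frac{\alpha\lambda_1}{16}\le\frac{c\mu^2}{144},\qquad\alpha\lambda_1+p\beta\le\frac{c\mu^2}8,\qquad\beta\le\frac1{144}.\tag{4}$$
Fix $t$, and abbreviate $x=x^{t+1}$, $\hat x=\hat x^{t+1}$, $z=z^t$ and $v=v^t$. The updates of $y$ and $z$ give
$$D_t(u)=\alpha\langle A\hat x,Au\rangle-p\beta\langle x-z,u-z\rangle+\tfrac12p\beta^2\|x-z\|^2 .$$
As $Av=0$,
$$2D_t(v)-D_t(x)=-\alpha\langle A\hat x,Ax\rangle-p\beta\Big(1-\frac\beta2\Big)\|x-z\|^2+2p\beta\langle x-z,x-v\rangle .$$
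We substitute this into (3) and make three estimates.

First, by the Cauchy–Schwarz inequality, $\|g^t\|^2\le(\alpha\lambda_1+p\beta)(\alpha\|A\hat x\|^2+p\beta\|x-z\|^2)$. So (4) gives
$$\frac{4\|g^t\|^2}{c\mu^2}\le\frac\alpha2\|A\hat x\|^2+\frac{p\beta}2\|x-z\|^2 .$$
Second, completing the square gives
$$\frac\alpha2\|A\hat x\|^2-\alpha\langle A\hat x,Ax\rangle\le\frac{\alpha\lambda_1}2\|e^{t+1}\|^2-\frac\alpha2\|Ax\|^2 .$$
Third, Young's inequality, Lemma 3, (1) and (4) give
$$2p\beta\langle x-z,x-v\rangle\le\frac{p\beta}6\|x-z\|^2+6p\beta\|x-v\|^2\le\frac{p\beta}6\|x-z\|^2+\frac c{24}R_t^2+\frac{3\alpha}8\|Ax\|^2 .$$
Since $\frac13-\frac\beta2\ge\frac3{10}$, we arrive at
$$\Psi_{t+1}-\Psi_t\le-\frac{5c}{24}R_t^2-\frac\alpha8\|Ax^{t+1}\|^2-\frac{3p\beta}{10}\|x^{t+1}-z^t\|^2+\frac{\alpha\lambda_1}2\|e^{t+1}\|^2 .$$

Sum over $t<T$. By Lemma 1 and (1), the compression terms total at most $\frac c8\sum_{t<T}R_t^2$. Since $\Psi_T\ge\underline f$, some $s<T$ satisfies
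$$\frac c{12}R_s^2+\frac\alpha8\|Ax^{s+1}\|^2+\frac{3p\beta}{10}\|x^{s+1}-z^s\|^2\le\frac CT .\tag{5}$$

The vector $\nu=r^s-p(x^{s+1}-z^s)$ lies in $\nabla f(x^{s+1})+A^Ty^s+\partial h(x^{s+1})$. By (4), $1/c\le p/(144\beta)$. Hence (5) and the Cauchy–Schwarz inequality give
$$N\|\nu\|^2\le N\big(R_s+p\|x^{s+1}-z^s\|\big)^2\le N\Big(\frac{12}c+\frac{10p}{3\beta}\Big)\frac CT\le\frac{B^2}T .$$
Finally, $L\le Np$, and $\alpha\lambda_2\ge16p\beta$ by (1). So (5) also gives
$$\frac{L^2}{N\lambda_2}\|Ax^{s+1}\|^2\le\frac{8Np^2}{\alpha\lambda_2}\cdot\frac CT\le\frac{B^2}T .\qquad\square$$

*Proof of Corollary 1.* Here $\mu=L/N$ and $L_K=3L/N$. The first two conditions in (1) hold because $0<\delta\le1$, and the third holds with equality. Then $B^2=8LC/\beta=144^2\gamma LC/\delta^2$. □

## 4 PROOF OF REMARK 1

This section serves only to compare the two statements. Section 3 does not depend on it.

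*Proof of part 1.* In our notation, the constants of Chen et al. satisfy
$$\sigma_1\ge\frac p{\mu\sqrt\lambda},\qquad\sigma_3=\frac{c\mu}{2-c\mu},\qquad\sigma_4=\frac\mu{\sqrt{\lambda_1}},\qquad\tilde L\ge1 .$$
After nonnegative terms are discarded, their corrected (24) gives
$$\alpha\lambda_1\le\frac\mu{24},\qquad\alpha\lambda_1\le\frac{c\mu^2}{4(2-c\mu)^2},\qquad4c\alpha\lambda_1(1-\delta)^2\le\delta^2,\qquad p\beta\le\frac{\alpha\lambda\mu^2}{16p^2}.$$
The bound $\alpha\lambda_1\le c\mu^2/9$ follows from the first inequality if $c\mu\ge1/2$, and from the second otherwise. The last inequality implies the last condition in (1), because $\mu L_K\le p^2$. □

*Proof of part 2.* Let $d_t=\min G_t$ and $\Phi_t=G_t(x^t)-2d_t+2M(z^t)$. We may assume that $\Phi_0$ is finite. The proof of Theorem 1 uses $\Psi_t$ only through Lemma 4, so it suffices to verify that lemma for $\Phi_t$.

Both $G_t(x^t)$ and $M(z^t)$ are at least $d_t$, so $\Phi_t\ge M(z^t)\ge\underline f$. Since $c\le1/L_K$, the standard proximal-gradient descent inequality gives
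$$G_{t+1}(x^{t+1})\le G_t(x^t)-\tfrac c2R_t^2+D_t(x^{t+1}).$$
The minimizer $u$ of $G_{t+1}$ satisfies $\|u-x^{t+1}\|\le\|q^t\|/\mu$, by strong convexity. Hence
$$d_{t+1}-d_t\ge D_t(u)\ge D_t(x^{t+1})-\|g^t\|\,\|q^t\|/\mu .$$
By Lemma 2 and Young's inequality,
$$\frac{2\|g^t\|\,\|q^t\|}\mu\le(1-c\mu)\frac{2\|g^t\|R_t}\mu+c\mu\,\frac{2\|g^t\|^2}{c\mu^2}\le\frac c4R_t^2+\frac{4\|g^t\|^2}{c\mu^2}.$$
Together with $M(z^{t+1})\le M(z^t)+D_t(v^t)$, these three displays give (3) for $\Phi_t$. □

*Proof of part 3.* Take $N=2$, $n=1$, $A=(1,-1)$, $f=h=0$ and $L=p=2$. Let $\mathcal C(u)=\delta u$, with $\delta=10^{-2}$, $\alpha=1/48$ and $c=10^{-4}$. Substitution shows that their printed (24) holds for all small $\beta>0$.

The state $(Ax,A\hat x,y,Az)\in\mathbb R^4$ evolves linearly. At $\beta=0$, the eigenvalues are $1$ and the roots $w_1,w_2,w_3$ of
$$(w-1)(w-a)(w-b)+2c\alpha\delta w^2,\qquad a=1-2c,\quad b=1-\delta .$$
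This cubic is positive for $w\ge1$ and negative for $w\le-1$, so its real roots lie in $(-1,1)$. Vieta's formulas give
$$\prod_{i<j}(1-w_iw_j)=2c\delta\,(1-ab-\alpha ab)<0 .$$
Thus two of the roots are nonreal and have modulus greater than $1$. By continuity, such a pair of eigenvalues persists for small $\beta>0$.

The states with no component along this pair form a subspace of codimension two. That subspace cannot contain the hyperplane $A\hat x=Ax$ of admissible initial states. Some admissible start therefore diverges exponentially. □
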